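\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\QSQ}{\mathsf{QSQ}}
\newcommand{\SQ}{\mathsf{SQ}}
\newcommand{\Qstat}{\mathsf{Qstat}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Skew}{Skew}
\DeclareMathOperator{\ramp}{ramp}

\begin{document}

\title{Quantum statistical query learning of deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \emph{quantum statistical query} ($\QSQ$) model of Arunachalam, Grilo and Yuen, a classical learner sees only approximate expectation values of observables on a single quantum example. We show that this suffices to learn deep neural networks in polynomial time.

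Our targets are leaky-ReLU classifiers with any constant number of layers, on inputs from an unknown smooth distribution. Under explicit non-degeneracy conditions, our learner recovers the hidden weights layer by layer, to any inverse-polynomial accuracy. A classical statistical query learner needs exponentially many queries, or exponentially small tolerance, for the same class.

We then show that the conditions hold in the sense of smoothed analysis. For instance, take Gaussian inputs and \emph{any} constant-depth network with bounded spectral norms, normalized pre-activations, and non-increasing widths of at least $\log^2 n$. After an inverse-polynomial random perturbation of its parameters, it can be learned to error $\eps$ in time $\poly(n,1/\eps)$. To our knowledge, no such guarantee was known beyond one hidden layer, from either classical or quantum examples.
\end{abstract}

\section{Introduction}

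Quantum learning theory asks which learning problems become easier when the data are quantum. The standard form of such data, due to Bshouty and Jackson~\cite{BJ}, is the \emph{quantum example}
\[
\ket{\psi}=\sum_{x,y}\sqrt{\Pr[x,y]}\;\ket{x,y},
\]
a superposition of inputs $x$ and labels $y$. The best-known algorithms that exploit quantum examples learn parities, juntas and DNF formulas. These classes are shallow, and the algorithms depend on their Fourier spectra under the uniform distribution. The models used in machine learning are deep, and their inputs come from distributions that the learner does not know. In this paper we give an efficient quantum learner for models of this kind.

\paragraph{Quantum statistical queries.}
Arunachalam, Grilo and Yuen~\cite{AGY} introduced a weak form of access to quantum examples, modelled on the statistical query ($\SQ$) model of Kearns~\cite{Kearns}. The learner is classical. It names an observable $M$ and is told $\langle\psi|M|\psi\rangle$ up to an adversarial error. They showed that parities, $O(\log n)$-juntas and DNFs remain efficiently learnable, and asked whether the model can serve as a framework for the algorithms of practical machine learning. The restriction is a real one: quadratic polynomials over $\mathbb F_2$ are easy to learn from quantum examples and exponentially hard in the $\QSQ$ model~\cite{AHS}.

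\paragraph{Learning neural networks.}
From classical Gaussian examples, ReLU networks with \emph{one} hidden layer can be learned in polynomial time when their weights are non-degenerate or randomly perturbed~\cite{ATV}. For deeper networks, the known general algorithms take time exponential in the size of the network~\cite{CKMfpt}, or time $n^{\poly(1/\eps)}$ when the weights are random~\cite{DSVmost}. Under a cryptographic assumption, depth-three ReLU networks are hard even after a random perturbation~\cite{DSVhard}.

On the quantum side, Lewis, Gilboa and McClean~\cite{LGM} gave an efficient $\QSQ$ learner for a single periodic neuron; theirs is the closest earlier result to ours. There are also fast quantum algorithms for a single threshold gate~\cite{KNW} and a quasi-polynomial algorithm for depth-three Boolean circuits~\cite{ADGO}. Worst-case constant-depth threshold circuits are hard for quantum learners under lattice assumptions~\cite{AGS}, so one should expect a positive result for deep networks to need a non-degeneracy hypothesis.

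More is known when the learner may evaluate the network at points of its choice. There are provable algorithms for one and two hidden layers~\cite{CKMq,DG}, and extraction attacks on deep networks that rely on essentially exact evaluations~\cite{RK,CJM,CCH}. A $\QSQ$ learner has no such access. It receives only averages over the input distribution, at inverse-polynomial precision.

\paragraph{Our contributions.}
We consider networks $F:\R^n\to\R$ with $L$ hidden layers and the leaky-ReLU activation $\max(t,\alpha t)$. The label is one bit, equal to $1$ with probability $1/(1+e^{-F(x)})$.

\begin{enumerate}
\item We give a $\QSQ$ algorithm that learns every \emph{regular} network, under an unknown smooth input distribution, and recovers its hidden weights (Theorem~\ref{thm:main}). Regularity is an explicit quantitative non-degeneracy condition. The running time is polynomial for every constant $L$.

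\item We show that randomly perturbed networks are regular (Theorem~\ref{thm:smoothed}). Suppose that the inputs are smooth and log-concave and that the widths do not increase before the last hidden layer. Suppose also that every neuron is sometimes on and sometimes off, that no activation pattern is too likely, and that the output is not saturated. Then a perturbed network of size $N$ is learned in time $N^{\poly(L)}\poly(1/\eps)$. On Gaussian inputs these hypotheses follow from bounded spectral norms and normalized pre-activations (Corollary~\ref{cor:normalized}).

\item We observe that a construction of Diakonikolas, Kane, Kontonis and Zarifis~\cite{DKKZ} yields regular networks. Hence learning regular networks has classical $\SQ$ complexity $2^{\Omega(n)}$ (Theorem~\ref{thm:lower}).
\end{enumerate}

The slope $\alpha$ may be as small as $1/\poly(n)$, but our proofs do not cover $\alpha=0$. The lower bound concerns regular networks, and we do not prove classical hardness for perturbed ones.

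\paragraph{Techniques.}
The junta learner of~\cite{AGY} estimates the influence of a variable with one query. We use a second-order analogue, the squared norm of a second difference of the state $\psi$. At small scales this quantity comes almost entirely from the \emph{creases} of the network, the surfaces on which a neuron switches. A classical query is linear in the label probabilities, so the contributions of different creases can cancel. Here they are squared, and they add up.

A fourth difference of this quantity, taken with respect to the direction, gives a histogram of the normals to the creases. First-layer creases are flat and appear as sharp peaks. Deeper creases are bent and form a low background. Once a layer is known, we let the direction depend on the input so as to undo that layer, and the creases of the next layer become flat.

Peeling off layers by locating creases, telling layers apart by how their creases bend, and orienting a neuron by comparing slopes on its two sides are ideas from the extraction literature~\cite{RK,CJM,CCH}. What we add is a way to carry out these steps from global averages alone, together with a proof that inverse-polynomial precision is enough.

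\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:inf} defines regular networks and analyzes our observables. Section~\ref{sec:learn} gives the algorithm, Section~\ref{sec:smoothed} the smoothed analysis, and Section~\ref{sec:lower} the classical lower bound.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and operator norms, $B_r$ for the ball of radius $r$ around the origin, and $a=b\pm c$ for $\|a-b\|\le c$. Let $\ramp(t)=\min(1,\max(0,t))$. The pseudoinverse of $A$ is $A^+$, so $AA^+=I$ when $A$ has full row rank. The area of the parallelogram spanned by $v$ and $w$ is
\[
|v\wedge w|=\Big(\sum_{j<k}(v_jw_k-v_kw_j)^2\Big)^{1/2}.
\]
If $\|Av\|\ge s\|v\|$ for all $v$, then $|Av\wedge Aw|\ge s^2|v\wedge w|$.

\paragraph{Neural networks.}
Fix $\alpha\in(0,1)$ and let
\[
\sigma(t)=\max(t,\alpha t)=\tfrac{1+\alpha}{2}\,t+\tfrac{1-\alpha}{2}\,|t|.
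\]
A network with widths $n_0=n,n_1,\dots,n_L$ and $n_{L+1}=1$ computes
\[
h^0=x,\qquad z^\ell=W^\ell h^{\ell-1}+b^\ell,\qquad h^\ell=\sigma(z^\ell),\qquad F=z^{L+1}.
\]
A \emph{neuron} is a pair $q=(m,i)$ with $1\le m\le L$ and $1\le i\le n_m$. Its pre-activation, weight row and bias are $z_q$, $w_q$ and $b_q$. Since $\sigma$ is positively homogeneous, we can rescale the neurons so that every $w_q$ is a unit vector, without changing $F$. We call the result the \emph{normal form}.

A \emph{pattern} is a diagonal matrix with diagonal entries in $\{\alpha,1\}$. The pattern $S^\ell(x)$ of layer $\ell$ has entry $1$ exactly where $z^\ell_i(x)>0$. For $q=(m,i)$ and $\ell\le m$ we define, at each input $x$:
\begin{itemize}
\item $J^\ell=S^\ell W^\ell\cdots S^1W^1$, the Jacobian of $h^\ell$, with $J^0=I$;
\item $g^\ell_q$, the $i$th row of $W^mS^{m-1}\cdots S^\ell W^\ell$, which is the gradient of $z_q$ with respect to $h^{\ell-1}$;
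\item $\beta_q$, the $i$th entry of $W^{L+1}S^L\cdots S^{m+1}W^{m+1}$, which is the derivative of $F$ with respect to $h^m_i$.
\end{itemize}
Thus $g^m_q=w_q$ and $\nabla z_q=(J^{\ell-1})^\top g^\ell_q$.

\paragraph{Distributions and creases.}
A distribution $D$ on $\R^n$ with density $p$ is \emph{$(K,R)$-smooth} if $R\le K$, $\E\|x\|\le K$, and on $B_{R+3}$ the function $\ln p$ is $C^2$ with gradient and Hessian of norm at most $K$. The \emph{crease} of neuron $q$ is $\Sigma_q=\{x:z_q(x)=0\}$. In all our networks $\nabla z_q\ne0$, so $\Sigma_q$ is a finite union of polyhedra of dimension at most $n-1$. With $dS$ denoting surface area, we put
\[
\mu_q(A)=\int_{A\cap\Sigma_q\cap B_{R+2}}p\,dS .
\]

\subsection{Quantum statistical query learning}

The input $x$ is drawn from $D$, and its label is $1$ with probability $f(x)=1/(1+e^{-F(x)})$. To \emph{$\eps$-learn} the network is to output an efficiently computable $\hat f$ with $\E|\hat f(x)-f(x)|\le\eps$. As usual for random labels~\cite{AdW}, the amplitudes of the quantum example are the square roots of the joint density. The example is therefore the unit vector $\psi\in L^2(\R^n;\R^2)$ given by
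\[
\psi(x)=\sqrt{p(x)}\;\lambda(F(x)),\qquad \lambda(t)=\big((1+e^{t})^{-1/2},\,(1+e^{-t})^{-1/2}\big).
\]
Direct computation gives
\begin{equation}\label{eq:lambda}
\|\lambda\|=1,\qquad \lambda\perp\lambda',\qquad \|\lambda'(t)\|=\frac1{4\cosh(t/2)},\qquad \|\lambda''\|\le1 .
\end{equation}

\begin{definition}[\cite{AGY}]
Given an observable $M$ with $\|M\|\le1$ and a tolerance $\tau>0$, the oracle $\Qstat(M,\tau)$ returns an arbitrary number within $\tau$ of $\langle\psi|M|\psi\rangle$.
\end{definition}

Classical statistical queries correspond to diagonal $M$. We count the size of a circuit that measures $M$ as part of the running time. By repeated measurement, an efficient $\QSQ$ learner yields an efficient learner that handles quantum examples one at a time~\cite{AGY}. We work with continuous $x$ and explain after Lemma~\ref{lem:query} why finite registers suffice.

\section{Second-order influences}\label{sec:inf}

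We begin with the class of networks that we learn. Below, $C$ is an absolute constant that is fixed in Section~\ref{sec:weights}. We assume that $K$ exceeds a sufficiently large absolute constant and that $0<\xi\le1$. Exponents written $O(1)$ in Sections~\ref{sec:inf} and~\ref{sec:weights} are absolute and do not depend on $C$.

\begin{definition}\label{def:regular}
Let $D$ be $(K,R)$-smooth. Consider a network in normal form for which $n$, the number of neurons, $1/\alpha$, $1/(1-\alpha)$ and the absolute values of all biases are at most $K$. It is \emph{$(K,\xi)$-regular} if the following hold.
\begin{itemize}
\item[(R1)] \emph{Conditioning.} For all $1\le j\le\ell\le L+1$ and all patterns, $\|W^\ell S^{\ell-1}\cdots S^jW^j\|\le K$. When $j=1$ and $\ell\le L-1$, this product has full row rank and least singular value at least $1/K$.
\item[(R2)] \emph{Transversality.} For all $q$, $\mu_q(\R^n)\le K$. For all $q'\ne q$ and $t>0$, $\mu_q(|z_{q'}|\le t)\le K\sqrt t$.
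\item[(R3)] \emph{Visibility.} For all $q$, $\mu_q\big(x\in B_R:\ |\beta_q|\ge 1/K,\ |F|\le\ln K\big)\ge1/K$.
\item[(R4)] \emph{Separation.} Distinct neurons of the same layer satisfy $|w_q\wedge w_{q'}|\ge1/K$.
\item[(R5)] \emph{Bending.} For every $\ell\ge1$ and every neuron $q$ in a layer after layer $\ell$,
\[
(\mu_q\times\mu_q)\big\{(x,x'):\ |g^\ell_q(x)\wedge g^\ell_q(x')|\le\xi\big\}\le K^{-C}.
\]
\end{itemize}
\end{definition}

Condition (R3) says that switching a neuron has a noticeable effect on the labels. Condition (R5) says that two random points on a later crease rarely have parallel normals, when viewed from the input of layer $\ell$.

By (R1), $F$ and all $z_q$ are $K$-Lipschitz, $|\beta_q|\le K$, $\|g_q^\ell\|\le K$ and $\|\nabla z_q\|\ge K^{-2}$. By (R2), $\mu_q$-almost every point lies on no other crease.

\begin{definition}
A \emph{probe} at scale $\delta\le1/(10K)$ consists of a weight $\phi:\R^n\to[0,1]$ and a vector field $u:\R^n\to B_1$. The weight is $\delta^{-1/2}$-Lipschitz and vanishes outside $B_{R+1}$. The field is constant on the closed ball of radius $2\delta$ around every point where $\phi>0$. Writing $u=u(x)$, let
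\[
\Delta\psi(x)=\psi(x+\delta u)-2\psi(x)+\psi(x-\delta u),\qquad \Delta'\psi(x)=\psi(x+\delta u)-\psi(x-\delta u).
\]
The \emph{second-order influence} and the \emph{skew} of the probe are
\[
\Inf(\phi,u)=\delta^{-3}\int\phi\,\|\Delta\psi\|^2\,dx,\qquad \Skew(\phi,u)=\delta^{-3}\int\phi\,\langle\Delta\psi,\Delta'\psi\rangle\,dx .
\]
\end{definition}

\begin{lemma}\label{lem:query}
Each of $\Inf(\phi,u)$ and $\Skew(\phi,u)$ can be estimated to within $16\tau/\delta^3$ by one $\Qstat$ query of tolerance $\tau$. The observable does not depend on $D$, and it can be measured efficiently if $\phi$ and $u$ are efficiently computable.
\end{lemma}

\begin{proof}
For $i\in\{-1,0,1\}$ let $(T_i\psi)(x)=\sqrt{\phi(x)}\,\psi(x+i\delta u(x))$. On $\{\phi>0\}$, the map $x\mapsto x+i\delta u(x)$ is locally a translation. It is also injective, because two points with the same image are within $2\delta$ of each other and so share the same $u$. Hence $\|T_i\|\le1$.

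Put $A=T_1-2T_0+T_{-1}$ and $A'=T_1-T_{-1}$. The observables $A^\dagger A/16$ and $(A^\dagger A'+A'^\dagger A)/16$ have norm at most $1$. Their expectation values are $\delta^3\Inf/16$ and $\delta^3\Skew/8$.

Each $T_i$ is a partial permutation of basis states followed by a diagonal contraction. The permutation and its inverse are efficiently computable, so $T_i$ is a block of an efficient unitary. A Hadamard test on one example then gives a $\pm1$ outcome with mean $\langle T_i\psi,T_j\psi\rangle$. Both observables are signed averages of such tests.
\end{proof}

In a finite register, $x$ is rounded to a grid of mesh $2^{-r}$. On $B_{R+3}$ the logarithms of both coordinates of $\psi$ are $K$-Lipschitz. So the amplitudes that our observables touch equal $2^{-rn/2}\psi(x)$ up to relative error $K^{O(1)}2^{-r}$. If we round $\delta u$ towards zero to a grid vector, the two expectation values become Riemann sums for the integrals above, with error $\poly(K/\delta)2^{-r}$. Thus $r=O(\log(K/(\delta\tau)))$ suffices, and we ignore rounding from now on.

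The next lemma shows that both statistics are integrals over the creases. Let $\partial_u^+F(x)$ and $\partial^-_uF(x)$ be the right and left derivatives of $t\mapsto F(x+tu(x))$ at $0$, and let
\[
\omega_q=\frac{2(1-\alpha)^2\beta_q^2\,\|\lambda'(F)\|^2}{3\,\|\nabla z_q\|}\le K^{O(1)} .
\]

\begin{lemma}\label{lem:crease}
For a regular network and any probe,
\begin{align*}
\Inf(\phi,u)&=\sum_q\int\phi\,\omega_q\,|\nabla z_q\cdot u|^3\,d\mu_q\ \pm\ K^{O(1)}\sqrt\delta,\\
\Skew(\phi,u)&=\sum_q\int\phi\,\|\lambda'(F)\|^2\Big((\partial_u^+F)^2-(\partial_u^-F)^2\Big)\frac{|\nabla z_q\cdot u|}{\|\nabla z_q\|}\,d\mu_q\ \pm\ K^{O(1)}\big(\sqrt\delta+\E\phi\big).
\end{align*}
\end{lemma}

\begin{proof}
Inside $B_{R+2}$, the density changes by a factor of at most $2$ over distance $3\delta$. Hence, wherever $\phi>0$,
\begin{equation}\label{eq:crude}
\|\Delta\psi(x)\|,\ \|\Delta'\psi(x)\|\le K^{O(1)}\delta\sqrt{p(x)} .
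\end{equation}
Call $x_0\in\Sigma_q$ \emph{simple} if $|z_{q'}(x_0)|>3K\delta$ for all $q'\ne q$. Within distance $3\delta$ of a simple point only $q$ switches. So there $z_q$ is affine, and $F$ is an affine function plus $\frac{1-\alpha}2\beta_q|z_q|$. By (R2), the non-simple points have total measure at most $K^{O(1)}\sqrt\delta$.

We divide the points $x$ with $\phi(x)>0$ according to how the segment $[x-\delta u,x+\delta u]$ meets the creases.

\emph{No crease.} Here $F$ is affine on the segment, so $\|\Delta\psi(x)\|\le K^{O(1)}\delta^2\sqrt{p(x)}$. These points contribute at most $K^{O(1)}\delta$ to $\Inf$ and at most $K^{O(1)}\E\phi$ to $|\Skew|$.

For the other two cases, let $Y$ be the set of points within distance $\delta$ of a point where $\phi>0$. The field $u$ is constant within distance $\delta$ of each point of $Y$. If the segment of $x$ meets $\Sigma_q$ at $x_0$, then $x_0\in Y$ and $x=x_0+tu(x_0)$ with $|t|\le\delta$. The map
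\begin{equation}\label{eq:param}
(x_0,t)\mapsto x_0+tu(x_0),\qquad x_0\in\Sigma_q\cap Y,\quad |t|\le\delta,
\end{equation}
has Jacobian $|\nabla z_q\cdot u|/\|\nabla z_q\|\le1$.

\emph{A non-simple point.} By the area formula, these $x$ have probability at most $K^{O(1)}\delta^{3/2}$. By~\eqref{eq:crude} they contribute at most $K^{O(1)}\sqrt\delta$ to either statistic.

\emph{A simple point.} We may discard the points with $\nabla z_q\cdot u=0$, whose image is null. For any other simple $x_0$, the line through $x_0$ in direction $u$ meets no crease at another point within distance $2\delta$. So each remaining $x$ arises from exactly one triple $(q,x_0,t)$, and we may change variables by~\eqref{eq:param}. For $|t|\le2\delta$, Taylor's theorem on each side of $x_0$ gives
\[
\psi(x_0+tu)=\psi(x_0)+tv_1+|t|v_2\pm K^{O(1)}\delta^2\sqrt{p(x_0)},
\]
where $v_1+v_2$ and $v_1-v_2$ are the one-sided derivatives
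\[
(\partial_u\sqrt p)\,\lambda(F)+\sqrt p\,\lambda'(F)\,\partial_u^+F\qquad\text{and}\qquad(\partial_u\sqrt p)\,\lambda(F)+\sqrt p\,\lambda'(F)\,\partial_u^-F .
\]
Up to the same error, at $x_0+tu$ with $|t|\le\delta$ we have $\Delta\psi=2(\delta-|t|)v_2$ and $\Delta'\psi=2\delta v_1+2tv_2$. Also $\phi(x_0+tu)=\phi(x_0)\pm\sqrt\delta$. Integrating over $t$ gives
\begin{align*}
\delta^{-3}\int_{-\delta}^{\delta}\phi\,\|\Delta\psi\|^2dt&=\tfrac83\,\phi(x_0)\|v_2\|^2\pm K^{O(1)}\sqrt\delta\,p(x_0),\\
\delta^{-3}\int_{-\delta}^{\delta}\phi\,\langle\Delta\psi,\Delta'\psi\rangle dt&=4\,\phi(x_0)\langle v_1,v_2\rangle\pm K^{O(1)}\sqrt\delta\,p(x_0).
\end{align*}
The local form of $F$ shows that $2v_2=\sqrt p\,\lambda'(F)(1-\alpha)\beta_q|\nabla z_q\cdot u|$. Since $\lambda\perp\lambda'$,
\[
4\langle v_1,v_2\rangle=\|v_1+v_2\|^2-\|v_1-v_2\|^2=p\,\|\lambda'(F)\|^2\big((\partial_u^+F)^2-(\partial_u^-F)^2\big).
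\]
We multiply by the Jacobian and integrate over the simple points. Extending these integrals to the non-simple points changes them by at most $K^{O(1)}\sqrt\delta$, which gives the lemma.
\end{proof}

\section{Learning deep networks quantum efficiently}\label{sec:learn}

We now prove our main theorem.

\begin{theorem}\label{thm:main}
There is a $\QSQ$ algorithm that, given $n,L,\alpha,R,K,\xi$ and $\eps\in(0,1)$, $\eps$-learns every $(K,\xi)$-regular network with probability at least $1-1/K$. It also recovers the weights and biases of all hidden layers to within $\eps$, up to the order of the neurons in each layer and one sign for each neuron of layer $L$. Its running time, number of queries and inverse tolerance are at most
\[
(K/\xi)^{O(L)}\,\eps^{-O(1)} .
\]
\end{theorem}

The algorithm applies the following lemma once per layer.

\begin{lemma}\label{lem:layer}
There is an absolute constant $c$ with the following property. Let $1\le\ell\le L$ and $0<\eta\le(\xi/K)^{2c}$. Suppose that we know every weight and bias of layers $1,\dots,\ell-1$ to within $\eta$. Then, with probability at least $1-K^{-2}$, we can compute for each neuron $q$ of layer $\ell$ an estimate of $o_q(w_q,b_q)$ to within $(K/\xi)^c\eta$, for some $o_q\in\{\pm1\}$. If $\ell\le L-1$, we can also determine $o_q$. The time and inverse tolerance are $\poly(1/\eta)$.
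\end{lemma}

We prove the lemma in the next three subsections. The constant $c$ is chosen last, so we may assume that $\eta$ is smaller than any fixed power of $\xi/K$.

Hats denote quantities computed from estimated parameters. If layers $1,\dots,j$ are known to within $\eta\le K^{-10}$, then for every $x$ and every choice of patterns,
\begin{equation}\label{eq:perturb}
\begin{aligned}
\hat z^j(x)&=z^j(x)\pm K^{O(1)}\eta\,(1+\|x\|),\\
\hat W^jS^{j-1}\cdots S^1\hat W^1&=W^jS^{j-1}\cdots S^1W^1\pm K^{O(1)}\eta .
\end{aligned}
\end{equation}
To see this, replace the true layers by the estimated ones one at a time, starting at the input. Each replacement changes a matrix and a bias vector by at most $K\eta$ in norm. By (R1), the true layers after it amplify this change by at most $K$. By induction, the estimated layers before it give a vector of norm at most $2K^4(1+\|x\|)$, or a product of norm at most $2K$. Summing over the at most $K$ layers proves~\eqref{eq:perturb} and continues the induction.

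\subsection{Learning the weights}\label{sec:weights}

\paragraph{Undoing the known layers.}
Write $m=n_{\ell-1}$, $J=J^{\ell-1}$ and $g_q=g^\ell_q$. Let $\rho=K^{-7}$ and
\[
\phi_0(x)=\min\Big\{\ramp(R+1-\|x\|),\ \min_{q'\text{ before layer }\ell}\ramp\big(|\hat z_{q'}(x)|/\rho-1\big)\Big\}.
\]
This function is $K^{O(1)}$-Lipschitz. By~\eqref{eq:perturb}, within distance $K^{-9}$ of a point with $\phi_0>0$, the true and estimated patterns of the known layers agree and are constant. Moreover, $\phi_0=1$ at those points of $B_R$ where every neuron $q'$ of the known layers has $|z_{q'}|\ge3\rho$. By (R2), this requirement excludes a set of $\mu_q$-measure at most $K^2\sqrt{3\rho}\le1/(2K)$. So (R3) and~\eqref{eq:lambda} give, for every $q$ in layer $\ell$,
\begin{equation}\label{eq:signal}
\int\phi_0\,\omega_q\,d\mu_q\ge K^{-O(1)} .
\end{equation}

For $v\in\R^m$ with $\|v\|\le K^{O(1)}$, consider the field $u(x)=\hat J(x)^+v$. By (R1) and~\eqref{eq:perturb}, $\|u\|\le K^{O(1)}$. Wherever $\phi_0>0$, each neuron $q$ in layer $\ell$ or later satisfies
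\[
\nabla z_q\cdot u=\tilde g_q\cdot v,\qquad\text{where}\quad\tilde g_q=(J\hat J^+)^\top g_q=g_q\pm K^{O(1)}\eta .
\]
Note that $\tilde g_q$ does not depend on $v$.

Let $\chi:\R^n\to[0,1]$ be efficiently computable and $(1/\eta)$-Lipschitz. After dividing $u$ by a fixed power of $K$, the pair $(\chi\phi_0,u)$ is a probe at scale $\delta=\eta^{10}$. The main terms in Lemma~\ref{lem:crease} are homogeneous in $u$, so this division costs only a factor $K^{O(1)}$ in the errors. By Lemmas~\ref{lem:query} and~\ref{lem:crease}, one query of tolerance $\eta^{35}$ estimates
\[
\Phi_\chi(v)=\sum_{q\text{ in layers }\ell,\dots,L}\ \int\chi\,\phi_0\,\omega_q\,|\tilde g_q\cdot v|^3\,d\mu_q
\]
to within $\eta^4$.

\paragraph{A random projection.}
Draw $a$ and $d$ independently and uniformly from $[-1,1]^m$, and write
\[
r_a(g)=\frac{g\cdot a}{g\cdot d},\qquad [g,g']=(g\cdot a)(g'\cdot d)-(g\cdot d)(g'\cdot a).
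\]
If a linear form in such variables has a coefficient of magnitude $A$, then its absolute value is at most $tA$ with probability at most $t$. The bilinear form $[g,g']$ in $(a,d)$ has a coefficient of magnitude at least $|g\wedge g'|/m$. Applying the bound for linear forms twice gives, for $|g\wedge g'|>0$,
\[
\Pr\big[\,|[g,g']|\le t^2|g\wedge g'|/m\,\big]\le2t .
\]
We use this with (R4) and $t=K^{-5}$. We use it again with (R5), $t=K^{-C}$ and Markov's inequality. By a union bound, the following hold with probability at least $1-K^{-2}$:
\begin{itemize}
\item[(G1)] $|w_q\cdot d|\ge K^{-5}$ for all $q$ in layer $\ell$;
\item[(G2)] $|r_a(w_q)-r_a(w_{q'})|\ge K^{-13}$ for all distinct $q,q'$ in layer $\ell$;
\item[(G3)] $(\mu_q\times\mu_q)\big\{|[g_q(x),g_q(x')]|\le\xi K^{-2C-1}\big\}\le K^{7-C}$ for all $q$ in later layers.
\end{itemize}
We assume them from now on.

\paragraph{The histogram.}
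The function
\[
\Lambda(t)=\frac1{12}\sum_{k=-2}^2(-1)^k\binom4{k+2}|t+k|^3
\]
is the cubic B-spline. It takes values in $[0,1]$, vanishes outside $[-2,2]$, and is at least $1/6$ on $[-1,1]$.

Let $\zeta=\xi K^{-3C}$, and let $a'$ be any vector with $\|a'-a\|\le\zeta$. By (G1) there is a resolution $\kappa=K^{O(1)}\eta\ge 2\eta$ such that
\begin{equation}\label{eq:res}
r_{a'}(\tilde g_q)=r_{a'}(w_q)\pm\kappa/2\qquad\text{for all $q$ in layer $\ell$, wherever $\phi_0>0$.}
\end{equation}
For $|s|\le K^7$ define
\begin{align*}
H_\chi(a',s)&=\frac1{12\kappa^3}\sum_{k=-2}^2(-1)^k\binom4{k+2}\,\Phi_\chi\big(a'-(s+k\kappa)d\big)\\
&=\sum_q\int\chi\,\phi_0\,\omega_q\,|\tilde g_q\cdot d|^3\,\Lambda\Big(\frac{s-r_{a'}(\tilde g_q)}\kappa\Big)\,d\mu_q ,
\end{align*}
where points with $\tilde g_q\cdot d=0$ contribute zero. Five queries estimate $H_\chi(a',s)$ to within $\eta$. Every term of the last sum is non-negative. We claim that, for some $\gamma=K^{-O(1)}$:
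\begin{enumerate}
\item[(i)] A neuron $q$ of layer $\ell$ contributes nothing if $|s-r_{a'}(w_q)|>3\kappa$.
\item[(ii)] It contributes at least $3\gamma$ if $|s-r_{a'}(w_q)|\le\kappa/2$ and $\chi=1$ on $\Sigma_q\cap B_{R+1}$.
\item[(iii)] All neurons of later layers together contribute at most $\gamma$.
\end{enumerate}
Claim (i) follows from~\eqref{eq:res}. Claim (ii) follows from~\eqref{eq:res}, \eqref{eq:signal} and (G1), and it defines $\gamma$.

For (iii), choose $\theta=K^{-O(1)}$ so small that the points with $|g_q\cdot d|\le\theta$ contribute at most $\gamma/2$ in total. This is possible because of the factor $|\tilde g_q\cdot d|^3$. At all other points, $r_{a'}(\tilde g_q)=r_a(g_q)\pm K^{O(1)}\zeta$, since $\eta\le\zeta$. So if two such points $x,x'\in\Sigma_q$ both contribute, then $r_a(g_q(x))$ and $r_a(g_q(x'))$ differ by at most $K^{O(1)}\zeta$. For $C$ large enough, it follows that
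\[
|[g_q(x),g_q(x')]|\le K^{O(1)}\zeta\le\xi K^{-2C-1}.
\]
By (G3), the set of these contributing points has $\mu_q$-measure at most $K^{(7-C)/2}$. Their total contribution is at most $K^{O(1)-C/2}$, which is below $\gamma/2$ for $C$ large enough. We fix $C\ge10$ to meet both requirements. This proves (iii).

\paragraph{Reading off the weights.}
Take $\chi=1$ and let $a'$ range over $a,\,a+\zeta e_1,\dots,a+\zeta e_m$. For each $a'$, scan the multiples $s$ of $\kappa$ in $[-K^7,K^7]$, and mark those at which the estimate of $H_1(a',s)$ is at least $2\gamma$. By (i) and (iii), every mark is within $3\kappa$ of some $r_{a'}(w_q)$. By (ii), every neuron $q$ of layer $\ell$ produces a mark. Now
\[
r_{a+\zeta e_j}(w_q)-r_a(w_q)=\zeta\,\frac{(w_q)_j}{w_q\cdot d}.
\]
This displacement is at most $\zeta K^5$, far below the separation in (G2). We can therefore group all the marks by neuron, and obtain every coordinate of $w_q/(w_q\cdot d)$ to within $6\kappa/\zeta$. This vector has norm at least $K^{-1/2}$. Normalizing it gives
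\[
\hat w_q=o_qw_q\pm K^{O(1)}\eta/\zeta,\qquad o_q=\operatorname{sign}(w_q\cdot d).
\]

\subsection{Learning the biases}

Fix $q$ in layer $\ell$, and one of its marks $\hat s$ for $a'=a$. On $\Sigma_q$ we have $w_q\cdot h^{\ell-1}=-b_q$. So for a suitable $\eta_1=K^{O(1)}\eta/\zeta$,
\[
\hat w_q\cdot\hat h^{\ell-1}(x)=-o_qb_q\pm\eta_1\qquad\text{on }\Sigma_q\cap B_{R+1}.
\]
For each multiple $t$ of $\eta_1$ in $[-2K,2K]$, let
\[
\chi_t(x)=\ramp\big(3-|\hat w_q\cdot\hat h^{\ell-1}(x)+t|/\eta_1\big).
\]
This function is $(1/\eta)$-Lipschitz. On $\Sigma_q\cap B_{R+1}$ it is identically $1$ if $|t-o_qb_q|\le\eta_1$, and identically $0$ if $|t-o_qb_q|\ge4\eta_1$.

We estimate $H_{\chi_t}(a,s)$ for all these $t$ and all multiples $s$ of $\kappa$ within $4\kappa$ of $\hat s$. By (i) and (G2), the other neurons of layer $\ell$ do not contribute. By (ii), some estimate is at least $2\gamma$. By (iii), any $t$ for which this happens is within $4\eta_1$ of $o_qb_q$. We take such a $t$ as $\hat b_q$.

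\subsection{Learning the orientations}

Suppose that $\ell\le L-1$. Let $\hat W^\ell$ have rows $\hat w_q$, and let $\hat z_q=\hat w_q\cdot\hat h^{\ell-1}+\hat b_q$. For a suitable $\eta_2=K^{O(1)}\eta_1$, we have $\hat z_q=o_qz_q\pm\eta_2$ on $B_{R+2}$. To find $o_q$, we use
\[
u(x)=\big(\hat W^\ell\hat J(x)\big)^+e_q,\qquad \phi(x)=\phi_0(x)\,\ramp\big(2-|\hat z_q(x)|/\eta_2\big),
\]
where $e_q$ is the basis vector of neuron $q$. By (R1), $\|u\|\le K^{O(1)}$. As before, we obtain a probe at scale $\eta^{10}$ after a rescaling of $u$, which we suppress. The weight $\phi$ equals $\phi_0$ on $\Sigma_q$, and it vanishes unless $|z_q|\le3\eta_2$. We examine the terms in the formula of Lemma~\ref{lem:crease} for $\Skew(\phi,u)$.

Wherever $\phi_0>0$, we have $W^\ell Ju=o_qe_q\pm K^{O(1)}\eta_2$. Up to this error, moving along $u$ changes $z_q$ at rate $o_q$ and fixes the rest of layer $\ell$. The slope of $\sigma$ is $1$ on the positive side and $\alpha$ on the negative side. So at almost every point of $\Sigma_q$ with $\phi_0>0$,
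\[
(\partial_u^+F)^2-(\partial_u^-F)^2=o_q(1-\alpha^2)\beta_q^2\pm K^{O(1)}\eta_2,\qquad |\nabla z_q\cdot u|=1\pm K^{O(1)}\eta_2 .
\]
By~\eqref{eq:signal}, the term of neuron $q$ has sign $o_q$ and magnitude at least $K^{-O(1)}$.

By (R2), all other creases contribute at most $K^{O(1)}\sqrt{\eta_2}$ in magnitude. Finally, if $\phi(x)>0$, then $z_q$ is affine within distance $K^{-9}$ of $x$, with gradient of norm at least $K^{-2}$. So $x$ lies on a normal segment of length $K^{O(1)}\eta_2$ starting at $\Sigma_q\cap B_{R+2}$. The area formula and (R2) give $\E\phi\le K^{O(1)}\eta_2$.

Hence $o_q\Skew(\phi,u)\ge K^{-O(1)}$, and one query reveals $o_q$. This completes the proof of Lemma~\ref{lem:layer}. \qed

\subsection{Learning the whole network}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eta^{(L)}=(\eps\xi/K)^{c'}$ for a large absolute constant $c'$, and let $\eta^{(\ell-1)}=(\xi/K)^c\eta^{(\ell)}$. For $\ell=1,\dots,L$, apply Lemma~\ref{lem:layer} with $\eta=\eta^{(\ell-1)}$. After each stage with $\ell<L$, correct the signs, and regard the true neurons as listed in the order in which they were found. All stages succeed with probability at least $1-LK^{-2}\ge1-1/K$. The cost is $\poly(1/\eta^{(0)})$, as claimed.

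It remains to fit the output. Let $\Psi(x)=(1,\hat z^L(x),|\hat z^L(x)|)$, with the absolute value taken entrywise. Since $\sigma(t)$ is a linear combination of $t$ and $|t|$, the unknown signs in layer $L$ do not matter. There is a vector $\vartheta^*$ of norm at most $2K$ such that
\[
F(x)=\vartheta^*\cdot\Psi(x)\pm K^{O(1)}\eta^{(L)}(1+\|x\|).
\]
The ball $X=B_{4K/\eps}$ has probability at least $1-\eps/4$. Over $\|\vartheta\|\le2K$, we minimize the convex function
\[
\E\Big[1_X(x)\Big(\ln\big(1+e^{\vartheta\cdot\Psi(x)}\big)-y\,\vartheta\cdot\Psi(x)\Big)\Big].
\]
Its gradient is the mean of a vector of norm $\poly(K/\eps)$, so classical statistical queries estimate it. Projected gradient descent therefore finds an $\eps^2/8$-minimizer $\hat\vartheta$ at cost $\poly(K/\eps)$; see~\cite{FGV}. We output $\hat f=1/(1+e^{-\hat\vartheta\cdot\Psi})$.

The loss is $1$-Lipschitz in the logit, so the loss of $\hat\vartheta\cdot\Psi$ exceeds that of $F$ by at most $\eps^2/4$. This excess is the expectation of $1_X$ times the relative entropy between the true and the predicted label distributions. Pinsker's inequality gives $\E[1_X(f-\hat f)^2]\le\eps^2/8$, and so $\E|f-\hat f|\le\eps$.
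\end{proof}

\section{Learning in a smoothed setting}\label{sec:smoothed}

Smoothed analysis~\cite{ST} asks whether an algorithm succeeds after an arbitrary instance is slightly perturbed. We use the bounded-density form of this model~\cite{BV}.

Call a network \emph{$N$-perturbed} if all its weights and biases are independent, each supported in $[-N,N]$ with density at most $N$. We also require that $n$, the number of neurons, $1/\alpha$ and $1/(1-\alpha)$ be at most $N$, and that
\[
n_0\ge n_1\ge\dots\ge n_{L-1}\ge2 .
\]
The last hidden layer may be wider than the input. The only further assumptions concern how often neurons fire and how large the output is.

\begin{definition}
A network is \emph{$(N,\nu)$-active} under $D$ if:
\begin{itemize}
\item[(A1)] for every neuron $q$, both $\Pr[x\in B_R,\ z_q>0]$ and $\Pr[x\in B_R,\ z_q<0]$ are at least $1/N$;
\item[(A2)] for every $\ell\le L-1$, no value of $S^\ell(x)$ has probability more than $\nu$;
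\item[(A3)] $\Pr[|F(x)|>\ln N]\le\nu$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:smoothed}
For all sufficiently large $N$ there are $\nu=N^{-O(L^2)}$, $K=N^{O(L^2)}$ and $\xi=N^{-O(L^3)}$ with the following property. Let $D$ be log-concave and $(N,R)$-smooth. Except with probability $1/N$, an $N$-perturbed network either fails to be $(N,\nu)$-active or has a $(K,\xi)$-regular normal form. In the latter case it is $\eps$-learned in the $\QSQ$ model in time $N^{O(L^4)}\eps^{-O(1)}$.
\end{theorem}

\begin{proof}
We write $P$ for a quantity of the form $N^{O(L)}$, which may change from line to line. We discard a constant number of events concerning the parameters, each of probability $O(N^{-2})$.

\emph{Conditioning and separation.} Consider a matrix of weights with no more rows than columns. Fix all rows but one, and take a unit vector orthogonal to the fixed rows. It has a coordinate of magnitude at least $N^{-1/2}$. So the remaining row is within $t$ of the span of the others with probability at most $2tN^{3/2}$. The least singular value is at least $N^{-1/2}$ times the smallest such distance.

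We may therefore assume that the following are all at least $N^{-O(1)}$: the magnitude of every weight, the least singular value of $W^\ell$ for $\ell\le L-1$, and the least singular value of every two-row submatrix of every $W^\ell$. Since also $\|W^\ell\|\le N^2$, conditions (R1) and (R4) hold with $P$ in place of $K$.

Passing to normal form multiplies each $z_q$ by a factor between $1/P$ and $P$. It leaves $F$ and the measures $\mu_q$ unchanged. Diagonal scalings commute with patterns, so the other quantities in (R1)--(R5) change by factors of at most $P$. We may thus work with the original parameters.

\emph{Transversality.} Write $z_q(x)=\bar z(x)+b_q$, and fix all parameters except $b_q$. For $G\ge0$, the coarea formula gives
\[
\E_{b_q}\int_{\Sigma_q}G(x,b_q)\,p\,dS\le N\int G\big(x,-\bar z(x)\big)\,\|\nabla\bar z\|\,p\,dx\le P\,\E_x\,G\big(x,-\bar z(x)\big).
\]
Taking $G=1$ gives $\E\mu_q(\R^n)\le P$. Next let $G$ be the indicator of $|z_{q'}|\le t$. On the right-hand side, the network is evaluated with $z_q$ set to $0$. In that evaluation, $z_{q'}$ is $b_{q'}$ plus a quantity that does not depend on $b_{q'}$. Hence $\E\mu_q(|z_{q'}|\le t)\le Pt$. Markov's inequality, applied to
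\[
\sum_q\mu_q(\R^n)+\sum_{q\ne q'}\sum_{k\ge0}2^{k/2}\mu_q\big(|z_{q'}|\le2^{-k}\big),
\]
gives (R2) with $P$ in place of $K$.

\emph{From random inputs to creases.} Let $A$ be a set of inputs, or of pairs of inputs, in which membership depends only on which neurons other than $q$ are active. Suppose that $A$ has probability at most $\pi\le1$ under $D$, or under $D\times D$. We claim that
\begin{equation}\label{eq:transfer}
\mu_q(A)\le P\pi^{1/5},\qquad\text{respectively}\qquad(\mu_q\times\mu_q)(A)\le P\pi^{1/5}.
\end{equation}
Let $\rho=\pi^{2/5}$. The points of $\Sigma_q$ at which some other neuron has $|z_{q'}|\le\rho$ have measure at most $P\sqrt\rho$. From each remaining point, draw the normal segment of length $\rho/P$. For large enough $P$, the crease is flat near each such point, so the segments are disjoint. Along a segment no other neuron switches, $p$ changes by a factor of at most $2$, and $F$ changes by at most $1$. So a set of remaining points of measure $M$ sweeps out a set of probability at least $M\rho/P$. Both measures in~\eqref{eq:transfer} are therefore at most $P\sqrt\rho+(P/\rho)^2\pi$, which proves the claim. Under (A3), the same argument gives
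\begin{equation}\label{eq:sat}
\mu_q\big(|F|>1+\ln N\big)\le P\nu^{1/5}.
\end{equation}

\emph{Varying one weight.} Fix two inputs $x,x'$ and all parameters except one weight. As this weight varies, the pre-activations of its layer are affine in it, and each layer multiplies the number of affine pieces by at most $N+1$. Its range therefore splits into at most $P$ intervals on which all patterns at $x$ and $x'$ are constant. Let $G$ be an expression that is affine in this weight when the patterns are held fixed, with slope $G'$. On each interval, $|G|<t|G'|$ holds on a set of length at most $2t$. Hence
\begin{equation}\label{eq:anti}
\Pr\big[\,|G|<t|G'|\,\big]\le Pt .
\end{equation}
We use this for $N^{O(1)}$ expressions and two predetermined values of $t$. By Fubini's theorem and Markov's inequality, we may assume that, for each of these values, all the inequalities $|G|\ge t|G'|$ hold outside a set of pairs $(x,x')$ of probability $Pt$.

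\emph{Visibility.} The slope of $\beta_{(\ell,i)}$ in the weight $W^{\ell+1}_{1i}$ is $\beta_{(\ell+1,1)}S^{\ell+1}_{11}$ for $\ell<L$, and $1$ for $\ell=L$. By downward induction, $|\beta_q(x)|\ge(\alpha t)^L$ for all $q$, outside a set of probability $Pt$.

We now use the isoperimetric inequality for log-concave densities~\cite{LS}. It states that if a surface divides a convex body of diameter $\Delta$ into two parts, then the integral of $p$ over the surface is at least $2/\Delta$ times the smaller of the integrals of $p$ over the parts. With (A1), this gives $\mu_q(B_R)\ge N^{-2}$.

By~\eqref{eq:transfer} and~\eqref{eq:sat}, the points with $|\beta_q|<(\alpha t)^L$ or $|F|>1+\ln N$ have $\mu_q$-measure at most $P(t^{1/5}+\nu^{1/5})$. This is at most $N^{-2}/2$ for a suitable $t=N^{-O(L)}$ and all $\nu\le t$. So (R1)--(R4) hold for some $K=N^{O(L^2)}$, which we now fix.

\emph{Bending.} Let $q$ be in layer $m\ge2$. For $j<m$, let $\Gamma_j$ be the gradient of $z_q$ with respect to $z^j$ at $x$. Primes denote the same quantities at $x'$. We have
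\[
\Gamma_{m-1}=S^{m-1}w_q,\qquad \Gamma_j=S^j(W^{j+1})^\top\Gamma_{j+1},\qquad g^j_q=(W^j)^\top\Gamma_j .
\]
Two patterns are proportional only if they are equal, or if they are $I$ and $\alpha I$. By (A2), the patterns $S,S'$ of layer $m-1$ at $x,x'$ are proportional with probability at most $2\nu$. Otherwise, some difference $S_{ii}S'_{kk}-S_{kk}S'_{ii}$ has magnitude at least $\alpha(1-\alpha)$. No entry of $w_q$ is small, so
\[
|\Gamma_{m-1}\wedge\Gamma'_{m-1}|\ge N^{-O(1)} .
\]
Now let $j<m-1$. Let $c_1,c_2,\dots$ be the columns of $W^{j+1}$ and $S,S'$ the patterns of layer $j$, and abbreviate $\Gamma=\Gamma_{j+1}$. For $i\neq k$, the $(i,k)$ minor of the pair $\Gamma_j,\Gamma_j'$ equals $c_i\cdot v$, where
\[
v=S_{ii}S'_{kk}\,(c_k\cdot\Gamma')\,\Gamma-S_{kk}S'_{ii}\,(c_k\cdot\Gamma)\,\Gamma' .
\]
With the patterns held fixed, $v$ does not depend on $c_i$. Applying~\eqref{eq:anti} to each entry of $c_i$ shows that, outside a set of probability $Pt$, every such minor has magnitude at least $t\|v\|_\infty$.

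Since $j+1\le L-1$, the singular value bound gives an index $k$ with $|c_k\cdot\Gamma|\ge N^{-O(1)}\|\Gamma\|$. For this $k$ and any $i\ne k$,
\[
\|v\|\ge\frac{|v\wedge\Gamma|}{\|\Gamma\|}\ge N^{-O(1)}\,|\Gamma\wedge\Gamma'| .
\]
Thus $|\Gamma_j\wedge\Gamma'_j|\ge tN^{-O(1)}|\Gamma_{j+1}\wedge\Gamma'_{j+1}|$. We iterate down to layer $\ell<m$ and apply $(W^\ell)^\top$. Outside a set of probability $2\nu+Pt$, this gives
\[
|g_q^\ell(x)\wedge g_q^\ell(x')|\ge(t/N)^{O(L)} .
\]
By~\eqref{eq:transfer}, the pairs violating this bound have $(\mu_q\times\mu_q)$-measure at most $P(\nu+t)^{1/5}$. This is at most $K^{-C}$ for suitable $\nu=t=N^{-O(L^2)}$. So (R5) holds with $\xi=N^{-O(L^3)}$. The running time follows from Theorem~\ref{thm:main}.
\end{proof}

Activity follows from two familiar normalizations, of the weight matrices and of the pre-activations.

\begin{corollary}\label{cor:normalized}
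Fix constants $L$, $\alpha\in(0,1)$, $A\ge1$ and $k\ge2$. Let $D$ have an unknown density $e^{-V}$, where $V$ is $C^2$, $\nabla V(0)=0$ and $I/A\preceq\nabla^2V\preceq AI$; the standard Gaussian is an example. Take any network such that
\begin{itemize}
\item $n\ge n_1\ge\dots\ge n_L\ge\log^2n$, and $\|W^\ell\|\le A$ for all $\ell\le L+1$;
\item every $z_q$ has mean $0$ and variance $1$, and $|\E F|\le A$.
\end{itemize}
Add to each parameter an independent number that is uniform in $[-n^{-k},n^{-k}]$. With probability $1-o(1)$, the resulting network is $\eps$-learned in the $\QSQ$ model in time $\poly(n,1/\eps)$, and its hidden weights are recovered as in Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
Let $n$ be large, $N=n^k$ and $R=n$. Integration by parts gives $\E[x\cdot\nabla V]=n$, so $\E\|x\|^2\le An$ and $D$ is $(N,R)$-smooth. We have $\E\|h^\ell\|=O(\sqrt n)$ for all $\ell$, so the biases are $O(\sqrt n)$. The new network is therefore $N$-perturbed. We show that it is always active.

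Under $D$, every $M$-Lipschitz function $G$ satisfies $\Pr[|G-\E G|\ge t]\le2e^{-t^2/(2AM^2)}$; see~\cite{Ledoux}. Each $z_q$ is $O(1)$-Lipschitz, so before the perturbation it has bounded fourth moment. Since it has mean $0$ and variance $1$, its positive and negative parts both have mean $\Omega(1)$. The perturbation changes each matrix and bias vector by at most $1/n$ in norm. So it changes each $z^\ell$ by $O(n^{-1/2})$ in expected norm. Afterwards, both parts of $z_q$ still have mean $\Omega(1)$, and $\E z_q^2=O(1)$. Both signs therefore have probability $\Omega(1)$. Since $\Pr[x\notin B_R]=o(1)$, (A1) holds.

For $s\in\{\pm1\}^{n_\ell}$, the function $\sum_i\max(0,-s_iz^\ell_i)$ is $O(\sqrt{n_\ell})$-Lipschitz and has mean $\Omega(n_\ell)$. It vanishes whenever layer $\ell$ has the pattern described by $s$. So that pattern has probability $e^{-\Omega(n_\ell)}=n^{-\omega(1)}$, which gives (A2). Finally, $F$ is $O(1)$-Lipschitz with bounded mean, so $\Pr[|F|>\ln N]\le e^{-\Omega(\log^2n)}$. This gives (A3).
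\end{proof}

\section{A classical lower bound}\label{sec:lower}

Regularity does not make networks easy for classical statistical queries. The family below, and the correlation argument for it, are due to Diakonikolas, Kane, Kontonis and Zarifis~\cite{DKKZ}. We adapt them to our activation and labels, and check regularity.

\begin{theorem}\label{thm:lower}
Fix $\alpha\in(0,1)$ and let $D$ be the standard Gaussian. There are constants $c_0,\eps_0>0$ and, for all large $n$, a family of $(\poly(n),1)$-regular networks with the following property. Every classical $\SQ$ algorithm that $\eps_0$-learns the family with probability $2/3$, using tolerance at least $2^{-c_0n}$, makes at least $2^{c_0n}$ queries.
\end{theorem}

\begin{proof}
Let $k$ be the least multiple of $6$ with $k\ge n$. Put $v_j=(\cos\frac{\pi j}k,\sin\frac{\pi j}k)$ and
\[
G(w)=k\sum_{j=0}^{k-1}(-1)^j|v_j\cdot w|,\qquad w\in\R^2 .
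\]
Rotation by $\pi/k$ changes the sign of $G$, and reflection in the first axis preserves it. On the sector $0\le\varphi\le\pi/k$ it is linear. These symmetries, and the jump of its derivative at $\varphi=0$, show that on this sector
\[
|G(r\cos\varphi,r\sin\varphi)|=kr\,\big|\sin\big(\varphi-\tfrac\pi{2k}\big)\big|\big/\cos\tfrac\pi{2k} .
\]
In particular $|G|\le2r$ everywhere, and $|G|\ge r/2$ on half of all angles.

For a $2\times n$ matrix $U$ with orthonormal rows, let $F_U(x)=G(Ux)$. To write this as a network with $L=1$, replace $v_j$ by $-v_j$ for $k/3\le j<2k/3$, and use $|t|=\frac2{1-\alpha}\sigma(t)-\frac{1+\alpha}{1-\alpha}t$. The linear terms cancel, because $v_j-v_{j+k/3}+v_{j+2k/3}=0$ and $k/3$ is even.

Take $R=n$. Conditions (R1) and (R4) hold with $K=\poly(n)$, and (R5) is vacuous. Each crease is a hyperplane through the origin, on which every other $z_{q'}$ is Gaussian with standard deviation at least $\sin(\pi/k)$. This gives (R2). Condition (R3) holds because $|\beta_q|=2k/(1-\alpha)$ and $|G|\le2r$.

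Encode the labels as $\pm1$. Their conditional mean is $m_U(x)=\tanh(G(Ux)/2)$, and $\E m_U^2=\Omega(1)$. The function $\tanh(G/2)$ has only angular frequencies that are odd multiples of $k$. It is therefore orthogonal to all polynomials of degree less than $k$. Its Hermite expansion gives
\[
|\E\,m_Um_V|\le\|UV^\top\|^k .
\]
A random choice yields $M=2^{\Omega(n)}$ matrices with $\|UV^\top\|\le1/2$ for all distinct pairs.

Write a query as $\phi_0(x)+y\phi_1(x)$ with $|\phi_1|\le1$. The answer $\E\phi_0$ is valid for $U$ unless $|\E\phi_1m_U|>\tau$. If this inequality holds for $s$ of the matrices, Cauchy--Schwarz gives $s^2\tau^2\le s+s^22^{-k}$. So $s\le2/\tau^2$ whenever $\tau^2\ge2^{1-k}$. For small $\eps_0$ and $\tau$, a hypothesis that is $\eps_0$-accurate for $U$ satisfies $\E[(2\hat f-1)m_U]>\tau$, so it can be counted as one more query. For every fixing of its randomness, an algorithm with $Q$ queries thus succeeds on at most $2(Q+1)/\tau^2$ of the $M$ targets. Taking $\tau=2^{-c_0n}$ with $c_0$ small proves the theorem.
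\end{proof}

\section{Discussion and future work}

Our algorithm uses the invertibility of the activation, and the rank condition in (R1), to move freely in the coordinates of a hidden layer. For the exact ReLU, a point on a crease reveals only the weights attached to active neurons. Can these partial views be combined in polynomial time? A similar question arises when an inner layer is much wider than the one before it.

The running time is polynomial for constant depth, but the exponent is large and we have not tried to optimize it. Each layer loses a polynomial factor in accuracy. Is there a learner whose time is polynomial in the depth when the Jacobians are well conditioned?

We also rely on the randomness of the labels. If the label is $\operatorname{sign}(F(x))$, then the hidden creases are visible only where they meet the decision boundary, and our analysis does not apply.

Finally, Theorem~\ref{thm:lower} uses exact cancellations, which a perturbation destroys. We do not know whether the networks of Theorem~\ref{thm:smoothed} are hard to learn from classical examples. A proof of hardness would show that quantum examples give a superpolynomial advantage on typical deep networks.

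\end{document}
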